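# A short convergence proof for proximal resource allocation with data locality

Claude

*Autonomous unpublished manuscript*

***Abstract*— Goldsztajn, Paganini and Ferragut proposed proximal saddle point dynamics for the joint control of load balancing, scheduling and service capacity in a computing system with data locality. Their main theorem states that, for constant arrival rates, every solution converges to a primal-dual optimal equilibrium if a primal-dual optimum exists.**

**We give an elementary, self-contained proof, valid for any convex and continuously differentiable cost. One inequality shows that the proximal variables have square integrable velocity. Two integrations by parts then show that the squared speed of the whole state has zero time average, which suffices for convergence. No invariance principle or reduced Lagrangian is needed.**

## I. Introduction

Saddle point gradient dynamics [1], [4] turn a convex program into a decentralized control law. The distance from a trajectory to a saddle point never increases, so stability is easy to establish. Convergence takes more work, because sustained oscillations must be excluded.

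Goldsztajn, Paganini and Ferragut [6] applied this method to clusters of servers whose speed depends on the location of the data. Through proximal regularization they obtained continuous counterparts of the Join-the-Shortest-Queue and MaxWeight policies of [12], together with a rule for sizing the clusters. Their main result [6, Theorem 7] is that each solution converges to an optimal equilibrium, provided that a primal-dual optimum exists. The argument combines a LaSalle principle for discontinuous systems [2] with a description of the set where a Lyapunov function stops decreasing. The proof of that description is omitted from [6].

Can convergence be read directly from the equations? We show that it can, assuming only a convex, continuously differentiable cost and the existence of a primal-dual optimum. Since the distance to every equilibrium is non-increasing, it suffices to find one equilibrium in the closure of the trajectory. For this, the speed only needs to be arbitrarily small at *some* times, and such times are found by averaging.

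Section II recalls the model and discusses earlier proofs. Section III derives the basic inequality, and Section IV proves the theorem. Section V concludes, and the Appendix proves the properties of the scheduling projection that we use.

## II. Model and prior work

We follow the model of [6]. Tasks of type $i=1,\dots,M$ arrive at a constant rate $\lambda_i\ge0$. Cluster $j=1,\dots,N$ has $s_j\ge 0$ active servers, each able to process type $i$ tasks at rate $\mu_{ij}\ge0$. The matrices $\Lambda=(\lambda_{ij})$ and $R=(r_{ij})$ give the rates at which type $i$ tasks are sent to, and served by, cluster $j$. They belong respectively to the non-empty compact convex sets

$$\Delta_\Lambda:=\Big\{\Lambda\in\mathbb R_+^{M\times N}:\ \sum_j\lambda_{ij}=\lambda_i\ \ \forall\, i\Big\},$$

$$S(s):=\Big\{(\mu_{ij}x_{ij}):\ x\in\mathbb R_+^{M\times N},\ \sum_i x_{ij}=s_j\ \ \forall\, j\Big\}.$$

When all $\mu_{ij}$ are positive, $R\in S(s)$ means that $R\ge0$ and $\sum_i r_{ij}/\mu_{ij}=s_j$ for all $j$. Let

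$$D:=\{(s,\Lambda,R):\ s\in\mathbb R^N_+,\ \Lambda\in\Delta_\Lambda,\ R\in S(s)\}.$$

Inner products and norms of vectors, matrices and tuples are Euclidean, and inequalities between them are entrywise.

Throughout, the cost $c:\mathbb R_+^N\to\mathbb R$ is convex and continuously differentiable. This includes the setting of [6], where $c(s)=\sum_jc_j(s_j)$ and each $c_j$ is increasing and strictly convex, with a locally Lipschitz derivative.

### A. Optimization problem

The allocation problem and its regularization are the following.

*Problem 1:* Minimize $c(s)$ over $(s,\Lambda,R)\in D$, subject to $\Lambda\le R$.

*Problem 2:* Minimize $c(s)+\frac12\|\Lambda-\alpha\|^2+\frac12\|R-\beta\|^2$ over $(s,\Lambda,R)\in D$ and $\alpha,\beta\in\mathbb R^{M\times N}$, subject to $\Lambda\le R$.

The constraint $\Lambda\le R$ is dualized with a multiplier $Q\in\mathbb R_+^{M\times N}$, which represents the queues. The respective Lagrangians are

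$$\ell(s,\Lambda,R,Q):=c(s)+\langle Q,\Lambda-R\rangle,$$

$$L(\Lambda,R,s,\alpha,\beta,Q):=\ell(s,\Lambda,R,Q)+\tfrac12\|\Lambda-\alpha\|^2+\tfrac12\|R-\beta\|^2 .$$

A *primal-dual optimum* of Problem 2 is a saddle point of $L$ on these domains.

A *state* is a tuple $z=(s,\alpha,\beta,Q)$ with $s\ge0$ and $Q\ge0$. We call a state $\hat z=(\hat s,\hat\alpha,\hat\beta,\hat Q)$ *optimal* if it is a saddle point of $\ell$. That is, $(\hat s,\hat\alpha,\hat\beta)\in D$ and

$$\ell(\hat s,\hat\alpha,\hat\beta,Q)\le \ell(s,\Lambda,R,\hat Q)\qquad\forall\,(s,\Lambda,R)\in D,\ Q\ge0. \tag{1}$$

The primal-dual optima of Problem 2 are exactly the tuples $(\hat\alpha,\hat\beta,\hat s,\hat\alpha,\hat\beta,\hat Q)$ with $\hat z$ optimal. Indeed, at a saddle point of $L$, minimality in $(\alpha,\beta)$ forces $(\alpha,\beta)=(\Lambda,R)$. Moreover, $L\ge\ell$, with equality whenever $(\alpha,\beta)=(\Lambda,R)$, so the two saddle point conditions coincide.

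### B. Saddle point gradient dynamics

Let $\pi_\Lambda(X)$ and $\pi_R(s,X)$ be the Euclidean projections of a matrix $X$ onto $\Delta_\Lambda$ and $S(s)$, and put $d_R(s,X):=\frac12\|X-\pi_R(s,X)\|^2$. At a state $z$, the load balancing and scheduling decisions are

$$\Lambda^*:=\pi_\Lambda(\alpha-Q),\qquad R^*:=\pi_R(s,\beta+Q).$$

In particular, $(s,\Lambda^*,R^*)\in D$. The dynamics [6, Eq. (9)] are

$$\dot s=\big[-\nabla c(s)-\nabla_s d_R(s,\beta+Q)\big]^+_s, \tag{2a}$$
$$\dot\alpha=\Lambda^*-\alpha, \tag{2b}$$
$$\dot\beta=R^*-\beta, \tag{2c}$$
$$\dot Q=[\Lambda^*-R^*]^+_Q. \tag{2d}$$

Derivatives at $s_j=0$ are one-sided. The positive projection acts entrywise: $[f]^+_y=0$ if $y=0$ and $f<0$, and $[f]_y^+=f$ otherwise.

We regard $\dot z=(\dot s,\dot\alpha,\dot\beta,\dot Q)$ as the function of the state given by the right-hand side of (2). An *equilibrium* is a state where $\dot z=0$. As in [6], a *solution* is a locally absolutely continuous curve of states $z(t)$, $t\ge0$, whose derivative equals $\dot z$ almost everywhere.

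### C. Earlier convergence arguments

The proof in [6] views (2) as the gradient dynamics of the reduced Lagrangian $\bar L=\min_{\Lambda,R}L$. It has four stages:

- $\bar L$ is shown to be convex-concave with locally Lipschitz gradients, using a sorting formula for the projection onto a simplex.
- The saddle points of $\bar L$ are matched with those of $L$.
- The set where the quadratic Lyapunov function has zero derivative is described [6, Lemma 6].
- The invariance principle of [2], which rests on uniqueness and continuous dependence of solutions, reduces the problem to the trajectories inside the closure of that set. These are shown to be constant.

Goldsztajn and Paganini [5] later developed proximal regularization for general convex programs, without smoothness or strict convexity of the original problem. Their theory also works through the reduced Lagrangian; see the account in [10, Section 5]. You and Mallada [14] organize the LaSalle argument by means of observable certificates, extended with Liu in [13]. For proximal regularization, [14] refers to [5] for the verification of the certificate, and notes that the certificate does not substantially reduce that work.

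Our proof keeps only a short substitute for the first stage, and it draws on several known ideas. The quadratic Lyapunov function goes back to [1], and the gain of a squared residual from a proximal step is classical [11]. The first of our two integrations by parts adapts a calculation that [6] performs inside the invariant set. Both are related to the Lagrangian identity used by Niederländer [8] for unprojected dynamics with a strongly convex cost. Treating the variables in succession with auxiliary functions is the idea of nested Matrosov theorems [7]. The final passage from one limit point to convergence is Opial's argument [9], also used in [6].

## III. A dissipation inequality

### A. Properties of the projections

The Euclidean projection $\pi$ onto a non-empty closed convex set $C$ is non-expansive and satisfies

$$\langle X-\pi(X),Y-\pi(X)\rangle\le0\qquad\forall\, Y\in C. \tag{3}$$

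The positive projection $v=[f]^+_y$ satisfies, for all $y,y'\ge0$,

$$\langle v,y-y'\rangle\le\langle f,y-y'\rangle\qquad\text{and}\qquad\|v\|^2=\langle v,f\rangle. \tag{4}$$

Both relations hold because $v$ and $f$ differ only in entries where $v=y=0$ and $f<0$.

We also need a version of (3) in which the cluster sizes vary. For a matrix $W$, define the vector $w(W)\in\mathbb R^N$ of maximum weights by

$$w_j(W):=\max_i\mu_{ij}W_{ij}.$$

The map $w$ is Lipschitz with constant $\kappa:=\max_{i,j}\mu_{ij}$.

*Proposition 1:* Let $R=\pi_R(s,X)$ and $\theta=w(X-R)$. Then

$$\langle X-R,R'-R\rangle\le\langle\theta,s'-s\rangle\qquad\forall\, s'\ge0,\ R'\in S(s'). \tag{5}$$

Moreover, $\pi_R$ is Lipschitz in $(s,X)$, and $\nabla_sd_R(s,X)=-\theta$.

The Appendix contains the proof. In the dynamics we have $X=\beta+Q$, so $X-R^*=Q-\dot\beta$, and (2a) becomes

$$\dot s=[\theta-\nabla c(s)]_s^+,\qquad\theta=w(Q-\dot\beta). \tag{6}$$

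In particular, the right-hand side of (2) is continuous before the positive projections are applied. Hence $\dot z$ is bounded on bounded sets of states.

### B. The inequality and its consequences

*Proposition 2:* Let $z$ be any state, and let $z'=(s',\Lambda',R',Q')$ with $(s',\Lambda',R')\in D$ and $Q'\ge0$. Then

$$\langle\dot z,z-z'\rangle+\|\dot\alpha\|^2+\|\dot\beta\|^2\le\ell(s',\Lambda',R',Q)-\ell(s,\Lambda^*,R^*,Q'). \tag{7}$$

*Proof:* With $\theta$ as in (6), we have

$$\begin{aligned}
\langle\dot\alpha,\Lambda^*-\Lambda'\rangle&\le\langle Q,\Lambda'-\Lambda^*\rangle,\\
\langle\dot\beta,R^*-R'\rangle&\le\langle Q,R^*-R'\rangle+\langle\theta,s'-s\rangle,\\
\langle\dot s,s-s'\rangle&\le\langle\theta,s-s'\rangle+c(s')-c(s),\\
\langle\dot Q,Q-Q'\rangle&\le\langle\Lambda^*-R^*,Q-Q'\rangle .
\end{aligned}$$

The first line is (3) with $X=\alpha-Q$, and the second is (5) with $X=\beta+Q$. The third follows from (4), (6) and the convexity of $c$. The fourth follows from (4) and (2d).

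Add the four lines. The right-hand sides sum to that of (7). So do the left-hand sides, since $\Lambda^*=\alpha+\dot\alpha$ and $R^*=\beta+\dot\beta$. ∎

*Corollary 3:* Every equilibrium is optimal. Furthermore, if $\hat z$ is optimal, then every solution satisfies

$$\frac{d}{dt}\,\frac12\|z-\hat z\|^2\le-\|\dot\alpha\|^2-\|\dot\beta\|^2\qquad\text{almost everywhere.} \tag{8}$$

*Proof:* At an equilibrium, $(s,\alpha,\beta)=(s,\Lambda^*,R^*)\in D$ and the left-hand side of (7) vanishes for all $z'$. Thus (7) is the optimality condition (1). For (8), take $z'=\hat z$ in (7); the right-hand side is then non-positive by (1). ∎

## IV. Global convergence

Say that a locally integrable function $f:[0,\infty)\to\mathbb R$ has *zero mean* if $T^{-1}\int_0^Tf\,dt\to0$ as $T\to\infty$. Such functions form a vector space, and we use two further facts.

(i) The derivative of a bounded Lipschitz function has zero mean.

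(ii) If $\|e\|^2$ has zero mean, then so does every measurable $f$ with $|f|\le K\|e\|$ almost everywhere for some constant $K$. We write $f=O(\|e\|)$ for this bound.

The first follows from the fundamental theorem of calculus, and the second from the Cauchy–Schwarz inequality.

*Lemma 4:* If an optimal state exists, then every solution of (2) is bounded, and $\|\dot z\|^2$ has zero mean along it.

*Proof:* Integrating (8) shows that $z$ is bounded and that $\|\dot\alpha\|^2$ and $\|\dot\beta\|^2$ are integrable on $[0,\infty)$, hence of zero mean. Since $z$ is bounded, so is $\dot z$, and $z$ is Lipschitz in time. The identities below hold almost everywhere.

For the queues, (4) and (2b)–(2d) give

$$\begin{aligned}\|\dot Q\|^2&=\langle\dot Q,\ \alpha-\beta+\dot\alpha-\dot\beta\rangle\\
&=\frac d{dt}\langle Q,\alpha-\beta\rangle+\langle\dot Q-Q,\ \dot\alpha-\dot\beta\rangle.\end{aligned}$$

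The last term is $O(\|\dot\alpha\|)+O(\|\dot\beta\|)$. By (i) and (ii), $\|\dot Q\|^2$ has zero mean.

For the cluster sizes, note that $w(Q(t))$ is Lipschitz in time, with $\|\frac d{dt}w(Q)\|\le\kappa\|\dot Q\|$. Then (4) and (6) give

$$\begin{aligned}\|\dot s\|^2&=\langle\dot s,\ w(Q-\dot\beta)-\nabla c(s)\rangle\\
&=\langle\dot s,\ w(Q)-\nabla c(s)\rangle+O(\|\dot\beta\|)\\
&=\frac d{dt}\big(\langle s,w(Q)\rangle-c(s)\big)+O(\|\dot Q\|)+O(\|\dot\beta\|).\end{aligned}$$

By (i) and (ii) again, $\|\dot s\|^2$ has zero mean. ∎

We can now prove the main result, which contains [6, Theorem 7].

*Theorem 5:* Let $c$ be convex and continuously differentiable, and assume that Problem 2 has a primal-dual optimum. Then every solution of (2) converges to an equilibrium $\bar z=(\bar s,\bar\alpha,\bar\beta,\bar Q)$, and $(\bar\alpha,\bar\beta,\bar s,\bar\alpha,\bar\beta,\bar Q)$ is a primal-dual optimum of Problem 2.

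*Proof:* An optimal state exists by Section II-A. By Lemma 4, the solution is bounded and $\inf_t\|\dot z(t)\|=0$. So there are times $t_n$ and a state $\bar z$ with $\dot z(t_n)\to0$ and $z(t_n)\to\bar z$.

We claim that $\bar z$ is an equilibrium. The components (2b) and (2c) vanish at $\bar z$ by continuity. Each remaining scalar component has the form $[f(z)]^+_y$, where $f$ is continuous and $y$ is a coordinate of $z$. Suppose it is non-zero at $\bar z$. Then $f(\bar z)\ne0$, and either $\bar y>0$ or $f(\bar z)>0$. In both cases the component equals $f$ near $\bar z$, so it tends to $f(\bar z)\neq0$ along $t_n$. This contradicts $\dot z(t_n)\to0$ and proves the claim.

By Corollary 3, $\bar z$ is optimal, so $(\bar\alpha,\bar\beta,\bar s,\bar\alpha,\bar\beta,\bar Q)$ is a primal-dual optimum of Problem 2. Finally, (8) with $\hat z=\bar z$ shows that $\|z(t)-\bar z\|$ is non-increasing. Its infimum is zero, and therefore $z(t)\to\bar z$. ∎

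*Remark 6:* The proof applies to any given solution and uses no existence or uniqueness theorem. If an optimal state $\hat z$ exists and $\nabla c$ is locally Lipschitz, as in [6], then a solution does start from every state. Indeed, a Lipschitz field projected onto the tangent cones of a closed convex set has an integral curve from each point of the set [3]. Apply this after multiplying the field by a non-negative, compactly supported Lipschitz cutoff, equal to one on a closed ball centered at $\hat z$ that contains $z(0)$. Since $\langle\dot z,z-\hat z\rangle\le0$ by (7) and (1), the curve stays in the ball and solves (2) for all $t\ge0$.

## V. Conclusions

We proved the convergence theorem of [6] directly from the equations, for any convex and continuously differentiable cost that admits a primal-dual optimum. Inequality (7) gives the optimality of equilibria, their stability, and the square integrability of $(\dot\alpha,\dot\beta)$. Integration by parts then carries the zero mean property of the squared speed from the proximal variables to the queues, and from the queues to the cluster sizes. Strict convexity, monotonicity and separability of the cost play no role in the argument.

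## Appendix

### Proof of Proposition 1

A linear function on $S(s)$ is maximized by assigning all the servers of each cluster to a task type of maximum weight. Thus, for every matrix $W$,

$$\max_{Y\in S(s)}\langle W,Y\rangle=\langle w(W),s\rangle. \tag{9}$$

Take $W=X-R$. By (3), this maximum is attained at $Y=R$, so $\langle W,R\rangle=\langle\theta,s\rangle$. For $R'\in S(s')$, (9) gives $\langle W,R'\rangle\le\langle\theta,s'\rangle$. Subtracting proves (5).

Now let $R'=\pi_R(s',X)$ and $\theta'=w(X-R')$. Adding (5) to the same inequality with $s$ and $s'$ exchanged yields

$$\|R'-R\|^2\le\langle\theta-\theta',s'-s\rangle\le\kappa\,\|R'-R\|\,\|s'-s\|. \tag{10}$$

Hence $\|R'-R\|\le\kappa\|s'-s\|$. As $\pi_R$ is non-expansive in $X$, it is Lipschitz in $(s,X)$.

Finally, expanding $\frac12\|(X-R)-(R'-R)\|^2$ and using (5), we get

$$d_R(s',X)\ge d_R(s,X)-\langle\theta,s'-s\rangle.$$

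This inequality, its version with $s$ and $s'$ exchanged, and (10) give

$$0\le d_R(s',X)-d_R(s,X)+\langle\theta,s'-s\rangle\le\langle\theta-\theta',s'-s\rangle\le\kappa^2\|s'-s\|^2$$

for all $s,s'\ge0$. Therefore $\nabla_sd_R(s,X)=-\theta$, including at the boundary of $\mathbb R^N_+$. ∎

## References

[1] K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

[2] A. Cherukuri, E. Mallada, and J. Cortés, "Asymptotic convergence of constrained primal-dual dynamics," *Systems & Control Letters*, vol. 87, pp. 10–15, 2016.

[3] M.-G. Cojocaru and L. B. Jonker, "Existence of solutions to projected differential equations in Hilbert spaces," *Proceedings of the American Mathematical Society*, vol. 132, no. 1, pp. 183–193, 2004.

[4] D. Feijer and F. Paganini, "Stability of primal-dual gradient dynamics and applications to network optimization," *Automatica*, vol. 46, no. 12, pp. 1974–1981, 2010.

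[5] D. Goldsztajn and F. Paganini, "Proximal regularization for the saddle point gradient dynamics," *IEEE Transactions on Automatic Control*, vol. 66, no. 9, pp. 4385–4392, 2021.

[6] D. Goldsztajn, F. Paganini, and A. Ferragut, "Proximal optimization for resource allocation in distributed computing systems with data locality," in *57th Annual Allerton Conference on Communication, Control, and Computing*, 2019, pp. 773–780.

[7] A. Loría, E. Panteley, D. Popović, and A. R. Teel, "A nested Matrosov theorem and persistency of excitation for uniform convergence in stable nonautonomous systems," *IEEE Transactions on Automatic Control*, vol. 50, no. 2, pp. 183–198, 2005.

[8] S. K. Niederländer, "On the Arrow–Hurwicz differential system for linearly constrained convex minimization," arXiv:2301.00177, 2023.

[9] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.

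[10] F. Paganini and D. Goldsztajn, "Dynamic load balancing for cloud systems under heterogeneous setup delays," arXiv:2505.03596, 2025.

[11] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, vol. 14, no. 5, pp. 877–898, 1976.

[12] W. Wang, K. Zhu, L. Ying, J. Tan, and L. Zhang, "MapTask scheduling in MapReduce with data locality: Throughput and heavy-traffic optimality," *IEEE/ACM Transactions on Networking*, vol. 24, no. 1, pp. 190–203, 2016.

[13] P. You, Y. Liu, and E. Mallada, "A function-centric analysis of saddle flow dynamics: Stability and algorithm design," arXiv:2409.05290, 2024.

[14] P. You and E. Mallada, "Saddle flow dynamics: Observable certificates and separable regularization," arXiv:2009.14714, 2020.
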